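# Catalytic Over-the-Air Mixing of Long Models in Polylogarithmic Time on Typical Circulant Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered wireless federated learning (CWFL), $C$ cluster-heads spend up to $C(C-1)$ channel uses per round to apply a mixing matrix to their models. We show that linear coding across model coordinates can make this cost polylogarithmic in $C$. We consider an even number of half-duplex heads whose gains are fixed, known, real, reciprocal and circulant. For random unit-gain connectivity or Gaussian gains, with high probability, every mixing matrix can be applied to accuracy $\varepsilon$ in $\log^{O(1)}(C/\varepsilon)$ channel uses. This requires a model dimension at least polynomial in $C$ and a signal-to-noise ratio of at least one. The total power per channel use and the output noise do not exceed those of CWFL. For almost every reciprocal circulant channel and models of quasi-polynomial dimension, $O(\log^3 C)$ channel uses give the exact result in the absence of noise. In contrast, on every channel, coordinate-wise linear schemes need $\Omega(\sqrt{C/\log C})$ uses to apply some mixing matrices to accuracy $1/(2C)$. Our constructions adapt catalytic computation, with the index of a model coordinate serving as borrowed memory.

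## I. Introduction

Over-the-air (OTA) federated learning uses the superposition of wireless signals to add many model updates in one channel use [2]. The gain is harder to obtain without a server. Every node then wants its own weighted sum, and a transmission that helps one receiver interferes with the others.

The CWFL strategy of Madhan-Sohini, Dominic, Shah and Prasad [1] confines this difficulty to $C$ cluster-heads. Each head aggregates its cluster over the air. The heads then apply a mixing matrix $\mathbf W$ over orthogonal links, which takes up to $C(C-1)$ channel uses. We ask how far this exchange can be shortened while remaining linear and analog.

Schedules based on graph colouring [3], [4] serve one receiver per slot when every two nodes share a neighbour, and so take $C$ uses. Multi-slot precoding for several receivers is studied in [5]. With amplify-and-forward relaying, $C$ nodes can support about $\sqrt C$ simultaneous streams [6], [7], which corresponds to a cost of order $\sqrt C$.

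The known ways to support nearly $C$ streams use further resources. Interference alignment [8] and aligned network diagonalisation [9] need time-varying gains and exponentially long blocks, or nonlinear codes at very high signal-to-noise ratio (SNR). Hierarchical cooperation [10] uses digital coding and spatial reuse through path loss. On fixed channels, linear relaying loses degrees of freedom even for two users [11]. These results suggest that a linear scheme on a fixed, dense channel with random gains cannot do much better than $\sqrt C$.

**Contributions:** We show that it can do exponentially better when the gains depend only on the offset between two heads around a ring.

- For every such reciprocal channel with connectivity parameter $\delta\ge4/C$, and sufficiently long models, any mixing matrix costs $(\delta^{-1}\log(C/\varepsilon))^{O(1)}$ channel uses. At SNR at least one, this holds within the power and noise levels of CWFL (Theorem 1). Random channels have $\delta=\Omega(1/\log C)$ (Corollary 1).
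- For almost every such channel, exact noise-free mixing costs $O(\log^3C)$ uses, with block length $C^{O(\log\log C)}$ (Theorem 2).
- The block length in Theorem 1 is polynomial in $C$. A routine count shows that polynomial length is necessary at accuracy $1/(2C)$ (Proposition 1).

The main idea comes from catalytic computation [12], in which an algorithm borrows memory that is already full and restores it afterwards. Potechin [13] used this idea to show that every Boolean function has linear amortised branching-program size. The identity in Lemma 3 is due to Cook and Mertz [14], with bits packed into field elements as in [15]. Lemma 5 is a characteristic-zero version of it. Our contribution is to make an interfering wireless network carry out these computations on its spatial frequencies, with control of power and noise.

## II. System Model

The heads are indexed by $c\in\mathbb Z_C$, where $C\ge4$ is even. Head $c$ holds a model $\boldsymbol\theta_c\in\mathbb R^d$, and these models form the rows of an array $\Theta$. Head $c$ must compute row $c$ of $\mathbf W\Theta$. We allow any real $\mathbf W$ with $\|\mathbf W\|\le1$, which includes all doubly stochastic matrices. Arrays carry the Frobenius norm and linear maps the operator norm. A *contraction* is a linear map of norm at most one.

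### A. Wireless Exchange

As in [1], one channel use consists of $d$ real symbols. Each head either transmits a vector $\mathbf s_j$ or listens, in which case $\mathbf s_j=0$. A listening head receives
$$\mathbf y_c=\sum_{j\ne c}h_{c-j}\mathbf s_j+\mathbf w_c,\qquad \mathbf w_c\sim\mathcal N(0,\sigma^2\mathbf I_d).$$
The noises are independent of each other and of $\Theta$. The real gains $h_k=h_{-k}$ are fixed and known to all heads. Gains in $\{0,1\}$ give the unit-gain channel of [1] on a circulant connectivity graph.

In CWFL, one head transmits at a time with energy at most $P$. We therefore require
$$\sum_j\mathbb E\|\mathbf s_j\|^2\le P\tag{1}$$
in every channel use. The SNR is $P/(d\sigma^2)$. CWFL uses the precoding factor $q=P/\max_c\mathbb E\|\boldsymbol\theta_c\|^2$. In the model of [1], its exchange leaves noise of variance $\sigma^2/q$ in each coordinate.

A *linear exchange of block length* $b\le d$ cuts the models into blocks of $b$ coordinates, pads the last block with zeros, and treats all blocks separately and alike. Every transmitted symbol and every output is a fixed linear combination of the head's own block and the symbols it has already heard for that block. The output is $\mathcal L(\Theta)+V$, where $\mathcal L$ is linear and $V$ is centred Gaussian noise independent of $\Theta$. The exchange has *accuracy* $\varepsilon$ if
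$$\|\mathcal L(\Theta)-\mathbf W\Theta\|\le\varepsilon\|\Theta\|\quad\text{for all }\Theta.$$

### B. Connectivity of the Channel

We use only links of odd offset. Let $\mathbf H$ have entries $h_{c-j}$ when $c-j$ is odd, and zero otherwise. It has the eigenvectors $u_\xi(j)=e^{2\pi ij\xi/C}/\sqrt C$, for $\xi\in\mathbb Z_C$, with real eigenvalues
$$\lambda(\xi)=\sum_{k\text{ odd}}h_ke^{-2\pi ik\xi/C}.$$
Note that $\lambda(-\xi)=\lambda(\xi)$ and $\lambda(\xi+C/2)=-\lambda(\xi)$. Let $\bar h$ be the mean of the gains of odd offset, and define
$$\kappa=\max\Big\{\sqrt C,\ \max_{\xi\notin\{0,C/2\}}|\lambda(\xi)|\Big\},$$
$$\delta=\frac1{\kappa^2}\min_{\tau\ne0}\sum_{k\text{ odd}}(h_k-\bar h)^2\Big(1-\cos\frac{2\pi k\tau}C\Big).\tag{2}$$
Thus $\delta$ is the normalised spectral gap of the graph weighted by the squared centred gains. Parseval's identity gives $\delta\le2$.

## III. Catalytic Exchange

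We first reduce mixing to cyclic shifts by the usual transposition of parallel computing. The *shift by $s$* moves a block from every head $c$ to head $c+s$.

> **Algorithm 1: Catalytic exchange**
>
> **Input:** $\boldsymbol\theta_c$ at head $c$. **Output:** an estimate of $\sum_jW(c,j)\boldsymbol\theta_j$ at head $c$.
>
> 1. Head $c$ splits its model into $C$ equal parts $\boldsymbol\theta_{c,r}$, $r\in\mathbb Z_C$.
> 2. For all $s$ in parallel, shift the parts $(\boldsymbol\theta_{c,c+s})_c$ by $s$. Head $r$ now holds part $r$ of every model.
> 3. Head $r$ computes $\sum_jW(c,j)\boldsymbol\theta_{j,r}$ for every $c$.
> 4. Repeat step 2 on these results, so that the result with index $c$ reaches head $c$.

Each shift carries a $1/C$ fraction of the coordinates and occupies its own symbols. Hence the cost per coordinate of the exchange is twice that of one shift.

To build a shift, we pair real coordinates into complex ones and work with arrays $X\in\mathbb C^C\otimes\mathbb C^m$. Head $c$ holds row $c$, and $m$ is called the *width*. A linear map is *local* if it acts on each row separately. An operator $Y$ that commutes with shifts has the form $\sum_\xi u_\xi u_\xi^*\otimes Y(\xi)$, and $\|Y\|=\max_\xi\|Y(\xi)\|$. We identify a $C\times C$ matrix $A$ with $A\otimes I$.

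In a *pass*, the even heads transmit their rows of $X$ while the odd heads listen, and then the roles are reversed. The heads obtain $\mathbf HX+\kappa E$, where $E$ is the normalised noise. The modulation $D_\beta=\operatorname{diag}(e^{2\pi ij\beta/C})$ is local, and
$$D_\beta^{-1}\mathbf HD_\beta\,u_\xi=\lambda(\xi+\beta)\,u_\xi.\tag{3}$$
So one pass applies any of $C$ commuting operators.

On a suitable channel, the eigenvalues of a few of these operators identify $\xi$. The shift multiplies frequency $\xi$ by $e^{-2\pi is\xi/C}$, which is therefore a function of those eigenvalues. To evaluate this function, we use the column index of $X$ as a register. Every column carries model data, so the computation must work for every initial value of the register and must restore it.

A *program* is a finite sequence of passes. Each transmitted array, and the output, is a sum of local maps applied to the input and to earlier receptions. We call it an *$(n,g)$-program for $Y$* if it has at most $n$ passes, its noise-free output is $YX$, and the following hold.

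- Both $Y$ and the maps from the input to the transmitted arrays are contractions.
- Noise $E$ in one pass changes the output, and each later transmitted array, by at most $g\|E\|$.

A local contraction needs no passes.

**Lemma 1.** *Suppose that each $Y_j$ has an $(n_j,g)$-program.*

*(a) The product of the $Y_j$ has a $(\sum n_j,g)$-program.*

*(b) So does $\sum_jL_jY_jL_j'$, if it is a contraction and all $L_j,L_j'$ are local contractions.*

*(c) If $Y_1$ is Hermitian and $p$ is a real polynomial of degree $k\ge1$ with $|p|\le1$ on $[-1,1]$, then $p(Y_1)$ has a $(kn_1,4k^2g)$-program.*

*Proof.* For (a), run the programs in sequence. A disturbance leaving one program reaches all later arrays through contractions. For (b), run them separately on the inputs $L_j'X$.

For (c), expand $p=\sum_{j\le k}a_jT_j$ in Chebyshev polynomials, so that $|a_j|\le2$. Compute $X_0=X$, $X_1=Y_1X$ and $X_{j+1}=2Y_1X_j-X_{j-1}$. Then $X_j=T_j(Y_1)X$, and $T_j(Y_1)$ is a contraction. Noise $E$ in the call that produces $X_j$ changes $X_j$ by at most $2g\|E\|$. This change reaches $X_{j+l}$ through the second-kind Chebyshev polynomial of degree $l$ in $Y_1$, whose norm is at most $l+1\le k$. So later transmissions change by at most $2kg\|E\|$, and the output by at most $4k^2g\|E\|$. ∎

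## IV. Communication Complexity of the Catalytic Exchange

Each theorem below is followed by the lemmas used in its proof.

### A. Mixing under Power and Noise Constraints

**Theorem 1.** *There are absolute constants $c_1,c_2$ and a block length $b=O(C^5\log^2C)$ with the following property. In the model of Section II, suppose that $\delta\ge4/C$, $d\ge b$ and $P\ge d\sigma^2$. For every $\mathbf W$ with $\|\mathbf W\|\le1$ and every $\varepsilon\in(0,1/2)$, there is a linear exchange of block length $b$ and accuracy $\varepsilon$ that takes at most*
$$c_1\Big(\frac{\log(C/\varepsilon)}\delta\Big)^{c_2}$$
*channel uses. It satisfies (1), and its output noise has covariance at most $(\sigma^2/q)\mathbf I_{Cd}$.*

*Proof.* Let $m$ be the width in Lemma 4 and put $b=2Cm$. Let $J=\lceil\log_2C\rceil$, and write $\xi=\sum_{j<J}2^j\xi_j$ in binary for $0\le\xi<C$. Put $\phi_j(\xi)=(-1)^{\xi_j}$ and $\zeta_j=e^{-2\pi is2^j/C}$. The eigenvalue of the shift by $s$ is
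$$e^{-2\pi is\xi/C}=\prod_{j<J}\Big(\frac{1+\zeta_j}2+\frac{1-\zeta_j}2\,\phi_j(\xi)\Big).\tag{4}$$

Lemma 4 gives Hermitian contractions $Y_j$ with $\|Y_j(\xi)-\phi_j(\xi)I\|\le\varepsilon/(2J)$ for all $\xi$. Substitute $Y_j$ for $\phi_j$ in (4). Each factor is normal, with eigenvalues on the segment from $1$ to $\zeta_j$, so it is a contraction. By Lemma 1, the product has a program. By telescoping, it is within $\varepsilon/2$ of the shift.

Pad the models to a length $d'<2d$ divisible by $b$, and use these programs side by side in Algorithm 1. Step 3 is a local contraction. The whole exchange is then an $(n,g)$-program of accuracy $\varepsilon$, where $n$ and $g$ are polynomial in $\delta^{-1}\log(C/\varepsilon)$. Each pass takes at most four channel uses.

It remains to set the power. Scale every transmission by $a=\sqrt{q/(2C)}$ and repeat each pass $\rho=\lceil4ng^2\rceil$ times. The receivers average the copies and divide by $a$. Since $\kappa^2\ge C$, the real coordinates of the normalised noise $E$ are independent with variance
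$$v=\frac{\sigma^2}{\rho a^2\kappa^2}\le\frac{2\sigma^2}{\rho q}.$$
Different passes have independent noise. Hence the noise in the output, and in any transmitted array, has covariance at most $ng^2v\,\mathbf I\preceq\frac{\sigma^2}{2q}\mathbf I$.

The signal part of a transmitted array has expected energy at most $\mathbb E\|\Theta\|^2\le CP/q$. The expected energy of a channel use is therefore at most
$$a^2\Big(\frac{CP}q+2Cd\,\frac{\sigma^2}{2q}\Big)=\frac{P+d\sigma^2}2\le P.$$
The exchange takes at most $4n\rho$ channel uses. ∎

**Lemma 2** (Separating frequencies). *Suppose that $\delta\ge4/C$. There is a function $f:\mathbb Z_C\to[-1,1]$ such that, for every $\beta$, the circulant matrix $A_\beta$ with eigenvalues $f(\xi+\beta)$ has a $(3,1)$-program. Moreover,*
$$\frac1C\sum_\beta|f(\xi+\beta)-f(\xi'+\beta)|\ge\frac\delta{32}\qquad(\xi\ne\xi').\tag{5}$$

*Proof.* Write $\lambda_0=\lambda(0)$. If $|\lambda_0|\le4\kappa$, take $A_0=\mathbf H/(4\kappa)$, which needs one pass.

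Otherwise $\|\mathbf H\|=|\lambda_0|$, and we take $A_0=\mathbf H(I-\mathbf H^2/\lambda_0^2)/\kappa$. Its eigenvalues vanish at $0$ and $C/2$ and lie in $[-1,1]$ elsewhere. The heads transmit $X$, then $X_1=\mathbf HX/\lambda_0$, then $X_2=X-\mathbf HX_1/\lambda_0$, and output $\mathbf HX_2/\kappa$. All these maps of $X$ are contractions. A disturbance $\kappa E$ changes a later transmission by at most $\kappa\|E\|/|\lambda_0|$, and the output by at most $\|E\|$.

In both cases, let $f(\xi)$ be the eigenvalues of $A_0$ and put $A_\beta=D_\beta^{-1}A_0D_\beta$. For $\xi,\xi'\notin\{0,C/2\}$ we have
$$|f(\xi)-f(\xi')|\ge\frac{|\lambda(\xi)-\lambda(\xi')|}{4\kappa}.\tag{6}$$
In the second case this holds because $x-x^3/\lambda_0^2$ has derivative at least $13/16$ on $[-\kappa,\kappa]$.

Let $\tilde\lambda$ equal $\lambda$ outside $\{0,C/2\}$ and zero on that set. It is the Fourier transform of the centred gains of odd offset. By Parseval's identity and (2),
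$$\frac1C\sum_\beta|\tilde\lambda(\xi+\beta)-\tilde\lambda(\xi'+\beta)|^2\ge2\delta\kappa^2\qquad(\xi\neq\xi').$$
At most four summands have an argument in $\{0,C/2\}$, and each is at most $\kappa^2$. The others contribute at least $(2\delta-4/C)\kappa^2\ge\delta\kappa^2$ to the average. By (6), the differences in (5) have mean square at least $\delta/16$. They are bounded by $2$, so (5) follows. ∎

**Lemma 3** (Catalytic evaluation). *Let $N\ge2$, $r=\lceil\log_2N\rceil$, $Q=4^r$, $\ell=\lceil N/r\rceil$ and $m=Q^\ell$. Let $G_1,\dots,G_N$ be Hermitian circulant matrices with eigenvalues $G_i(\xi)$, each having an $(n,g)$-program of width $m$. For every $\psi:\{0,1\}^N\to\{\pm1\}$ there is an operator $U$ that commutes with shifts and has the following properties.*

*(a) Both $U$ and $U^*$ have $(2NQn,g)$-programs.*

*(b) If $x\in\{0,1\}^N$ and $|G_i(\xi)-(-1)^{x_i}|\le\eta$ for all $i$, then $\|U(\xi)-\psi(x)I\|\le2NQ\eta$.*

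*Proof.* Index the standard basis of $\mathbb C^m$ as $e_\tau$, with $\tau\in\mathbb F_Q^\ell$. Choose an $r$-dimensional $\mathbb F_2$-subspace $\Sigma\subset\mathbb F_Q$. Since $r\ell\ge N$, there are $\mathbb F_2$-independent vectors $v_1,\dots,v_N\in\Sigma^\ell$. Put $v(x)=\sum_ix_iv_i$.

Interpolation on $\Sigma^\ell$ gives a polynomial $F$ over $\mathbb F_Q$ such that $F(v(x))\in\{0,1\}$ and $(-1)^{F(v(x))}=\psi(x)$. Since $\ell\le2^r$, its degree is at most $\ell(2^r-1)<Q-1$. Now $\sum_{t\ne0}t^j=0$ for $0<j<Q-1$, and $Q-1=1$ in $\mathbb F_Q$. Expanding in powers of $t$ gives
$$\sum_{t\in\mathbb F_Q\setminus\{0\}}F(t\tau+v)=F(v)\qquad\text{for all }\tau,v\in\mathbb F_Q^\ell.\tag{7}$$

Fix an $\mathbb F_2$-linear map $\chi:\mathbb F_Q\to\mathbb F_2$ with $\chi(1)=1$. Define the local unitaries
$$P_ie_\tau=e_{\tau+v_i},\qquad R_te_\tau=e_{t\tau}\quad(t\ne0),\qquad Ze_\tau=(-1)^{\chi(F(\tau))}e_\tau.$$
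The $P_i$ are commuting involutions. Hence the operators
$$S_i=I\otimes\frac{I+P_i}2+G_i\otimes\frac{I-P_i}2$$
are commuting Hermitian contractions. Each has an $(n,g)$-program by Lemma 1(b). Put $S=S_1\cdots S_N$ and, in any fixed order,
$$U=\prod_{t\ne0}R_t^{-1}SZSR_t.$$
This product contains $2N(Q-1)$ factors $S_i$. Each $R_t^{-1}SZSR_t$ is Hermitian, so $U^*$ is the same product in reverse order. This proves (a).

Suppose first that $G_i(\xi)=(-1)^{x_i}$ for all $i$. Then $S_i(\xi)=P_i^{x_i}$, so $S(\xi)e_\tau=e_{\tau+v(x)}$. The factor with index $t$ therefore multiplies $e_\tau$ by $(-1)^{\chi(F(t\tau+v(x)))}$. By (7), $U(\xi)e_\tau=\psi(x)e_\tau$ for every $\tau$.

Under the hypothesis of (b), each $S_i(\xi)$ is within $\eta$ of $P_i^{x_i}$. All factors are contractions, so telescoping proves (b). ∎

The next lemma uses the following known fact [16, Lemma 25]. For $\gamma\in(0,1/2]$ and $\eta\in(0,1/2)$, there is a real polynomial $p_{\gamma,\eta}$ of degree $O(\gamma^{-1}\log(1/\eta))$ such that $|p_{\gamma,\eta}|\le1$ on $[-1,1]$, and $|p_{\gamma,\eta}(x)-\operatorname{sign}x|\le\eta$ whenever $\gamma\le|x|\le1$.

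**Lemma 4** (Arbitrary sign patterns). *Suppose that $\delta\ge4/C$. There is a width $m=O(C^4\log^2C)$, depending only on $C$, with the following property. For every $\phi:\mathbb Z_C\to\{\pm1\}$ and $\varepsilon'\in(0,1/2)$, some Hermitian $Y$ commutes with shifts and satisfies $\|Y(\xi)-\phi(\xi)I\|\le\varepsilon'$ for all $\xi$. It has an $(n,g)$-program with $n$ and $g$ polynomial in $\delta^{-1}\log(C/\varepsilon')$.*

*Proof.* Put $N=2\lceil\log_2C\rceil+10$, and take $Q$ and $m$ from Lemma 3. Then $Q\le4N^2$ and $m\le Q4^N=O(C^4\log^2C)$. Set
$$k=\lceil64/\delta\rceil,\qquad\gamma=\frac1{48Nk},\qquad\eta=\frac1{8NQk}.$$

*Step 1: random fingerprints.* For $i\le N$ and $l\le k$, choose $\beta_{il}\in\mathbb Z_C$ and $t_{il}\in[-2,2]$ uniformly and independently. Define $x(\xi)\in\{0,1\}^N$ by
$$(-1)^{x_i(\xi)}=\prod_{l=1}^k\operatorname{sign}\big(f(\xi+\beta_{il})-t_{il}\big),$$
with $\operatorname{sign}0=1$. Call $\xi$ *good* if no other frequency has the same fingerprint and $|f(\xi+\beta_{il})-t_{il}|\ge3\gamma$ for all $i,l$.

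Fix $\xi\ne\xi'$. By (5), one factor takes different values at $\xi$ and $\xi'$ with a probability $\alpha\in[\delta/128,1/2]$. Thus $x_i(\xi)=x_i(\xi')$ with probability
$$\frac{1+(1-2\alpha)^k}2\le\frac{1+e^{-1}}2<2^{-1/2}.$$
For a fixed $\xi$, the first condition for goodness therefore fails with probability at most $C2^{-N/2}\le1/32$. The second fails with probability at most $Nk\cdot6\gamma/4=1/32$. So $\xi$ is good with probability at least $15/16$.

*Step 2: one trial.* Define the Hermitian circulant contractions
$$G_i=\prod_{l=1}^kp_{\gamma,\eta}\Big(\frac{A_{\beta_{il}}-t_{il}I}3\Big).$$
Let $k_1=\deg p_{\gamma,\eta}$. By Lemmas 1 and 2, each $G_i$ has a $(3kk_1,4k_1^2)$-program. At a good $\xi$, the eigenvalue $G_i(\xi)$ is within $k\eta$ of $(-1)^{x_i(\xi)}$.

Good frequencies have distinct fingerprints, so we can choose $\psi$ with $\psi(x(\xi))=\phi(\xi)$ for all of them. Lemma 3 gives a contraction $U$ with $\|U(\xi)-\phi(\xi)I\|\le2NQk\eta=1/4$ at every good $\xi$.

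*Step 3: all frequencies.* Take $L=\lfloor128\ln C\rfloor+1$ independent trials, with operators $U_1,\dots,U_L$. By Hoeffding's inequality, a fixed $\xi$ fails to be good in more than $L/8$ trials with probability at most $e^{-L/128}<1/C$. Fix an outcome for which this happens at no frequency. The Hermitian contraction
$$\bar U=\frac1{2L}\sum_{j=1}^L(U_j+U_j^*)$$
then satisfies $\|\bar U(\xi)-\phi(\xi)I\|\le1/4+2/8=1/2$ for every $\xi$. Hence the spectrum of $\phi(\xi)\bar U(\xi)$ lies in $[1/2,1]$, and $Y=p_{1/2,\varepsilon'}(\bar U)$ has the required accuracy.

Let $k_2=\deg p_{1/2,\varepsilon'}$. Lemmas 1 and 3 give a program for $Y$ with
$$n=12LNQk\,k_1k_2,\qquad g=16k_1^2k_2^2.$$
Since $k_1=O(Nk\log(NQk))$ and $k_2=O(\log(1/\varepsilon'))$, both bounds are polynomial as claimed. ∎

### B. Exact Mixing

If noise amplification is disregarded, the approximation error can be removed and the exponent becomes small.

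**Theorem 2.** *In the model of Section II, for Lebesgue-almost every $(h_1,\dots,h_{C/2})$ and every $\mathbf W$, there is a linear exchange of block length $b=C^{O(\log\log C)}$ whose noise-free output is exactly $\mathbf W\Theta$. For $d\ge b$, it takes $O(\log^3C)$ channel uses. The implied constants are absolute.*

*Proof.* Take $\beta_1,\dots,\beta_N$ from Lemma 6 and put $G_i=D_{\beta_i}^{-1}\mathbf HD_{\beta_i}$. By (3) and Lemma 6, for almost every channel, each shift is a multilinear polynomial in $G_1,\dots,G_N$. Lemma 5 applies it exactly with $O(N^3)$ passes of width $N^N$. Since $N=O(\log C)$, Algorithm 1 gives the result with $b=2CN^N$. ∎

**Lemma 5.** *Let $G_1,\dots,G_N$ be circulant matrices, each applied by one pass and local maps. For every multilinear polynomial $F$ over $\mathbb C$, the matrix $F(G_1,\dots,G_N)$ can be applied exactly to arrays of width $N^N$ with $O(N^3)$ noise-free passes of that width.*

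*Proof.* Let $\mathcal V_j$ be the space of polynomials in $z=(z_1,\dots,z_N)$ of degree less than $j$ in each variable. Each head regards its row as the coefficients of a polynomial in $\mathcal V_N$. Intermediate rows lie in $\mathcal V_{N+1}$. This space has dimension $(N+1)^N<3N^N$, so applying $G_i$ to such rows takes at most three passes of width $N^N$.

The derivatives $\partial_i$, the scalings $R_\omega p(z)=p(\omega z)$, and the multiplication $M_F:\mathcal V_N\to\mathcal V_{N+1}$ by $F(z)$ are local. Define
$$S^{\pm}=\prod_{i=1}^N\ \sum_{j=0}^N\frac{(\pm G_i\otimes\partial_i)^j}{j!}.$$
Each of $S^+$ and $S^-$ takes at most $N^2$ applications of the $G_i$, and preserves both polynomial spaces.

Fix a frequency $\xi$ and put $x=(G_1(\xi),\dots,G_N(\xi))$. By Taylor's formula, $S^\pm(\xi)$ maps $p(z)$ to $p(z\pm x)$. At this frequency, $R_\omega S^+M_FS^-R_\omega^{-1}$ therefore maps $p(z)$ to $F(\omega z+x)p(z)$.

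Average these operators over the $N+1$ solutions of $\omega^{N+1}=1$. Since $\deg F\le N$, all terms of positive degree in $\omega$ cancel, leaving $F(x)p(z)$. This holds at every frequency, and the total is at most $6(N+1)N^2$ passes. ∎

**Lemma 6.** *There are $N=O(\log C)$ and $\beta_1,\dots,\beta_N\in\mathbb Z_C$ with the following property. For almost every channel, every function on $\mathbb Z_C$ is a multilinear polynomial in $\lambda(\xi+\beta_1),\dots,\lambda(\xi+\beta_N)$.*

*Proof.* The property says that the $C\times2^N$ matrix of values of multilinear monomials has rank $C$. Its minors are polynomials in the gains, so one example suffices. By Fourier inversion, every real $\lambda$ with $\lambda(-\xi)=\lambda(\xi)$ and $\lambda(\xi+C/2)=-\lambda(\xi)$ comes from an admissible channel.

Choose independent uniform signs $\lambda(\xi)$ for $0\le\xi<C/4$. Put $\lambda(C/4)=0$ if $4\mid C$, and extend by the two symmetries. For $\tau\ne0$, let $n_\tau$ count the $\xi$ with $\lambda(\xi+\tau)\ne\lambda(\xi)$.

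We have $n_{C/2}\ge C-2$. For other $\tau$, the points $\xi$ and $\xi+\tau$ lie in different orbits of the symmetries unless $2\xi+\tau\in\{0,C/2\}$. This excludes at most four values of $\xi$, so $\mathbb En_\tau\ge(C-4)/2$. One sign affects at most eight comparisons. By McDiarmid's inequality, $n_\tau<C/4$ with probability $e^{-\Omega(C)}$. For large $C$, fix a choice with $n_\tau\ge C/4$ for all $\tau\ne0$.

A uniform $\beta$ now satisfies $\lambda(\xi+\beta)\ne\lambda(\xi'+\beta)$ with probability at least $1/4$, for each pair $\xi\ne\xi'$. By a union bound, some $\lceil2\log_{4/3}C\rceil$ translates separate all pairs. For the finitely many smaller $C$, use all translates of the function that equals $1$ at $0$, $-1$ at $C/2$, and zero elsewhere.

These translates take values in $\{-1,0,1\}$. By interpolation, every function of $\xi$ is a polynomial of degree at most two in each of them. Listing each translate twice makes the polynomial multilinear. ∎

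## V. Examples and Comparisons

### A. Random Channels

**Corollary 1.** *Let $h_1,\dots,h_{C/2}$ be independent and either all uniform on $\{0,1\}$ or all standard Gaussian. With probability tending to one as $C\to\infty$, we have $\delta=\Omega(1/\log C)$. Under the dimension and SNR conditions of Theorem 1, every mixing matrix can then be applied to accuracy $\varepsilon$ in $\log^{O(1)}(C/\varepsilon)$ channel uses, with the power and noise bounds of that theorem.*

*Proof.* Let $\mu$ and $\nu$ be the mean and variance of a gain. For $\xi\notin\{0,C/2\}$,
$$\lambda(\xi)=\sum_{k\text{ odd}}(h_k-\mu)\cos(2\pi k\xi/C).$$
Pair $k$ with $-k$. The sub-Gaussian tail bound and a union bound give $\kappa^2=O(C\log C)$ with high probability.

For $\tau\ne0$, the weights $w_k=1-\cos(2\pi k\tau/C)$ lie in $[0,2]$ and sum to at least $C/2$ over odd $k$. By Bernstein's inequality, with high probability $\sum_{k\text{ odd}}(h_k-\mu)^2w_k\ge\nu C/4$ for all $\tau\ne0$. Finally,
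$$(h_k-\bar h)^2\ge\tfrac12(h_k-\mu)^2-(\bar h-\mu)^2,$$
and $\bar h\to\mu$ in probability. So the minimum in (2) is $\Omega(C)$ with high probability. ∎

### B. Necessity of Long Blocks

**Proposition 1.** *There is an absolute $c_3>0$ such that the following holds for all large $C$. Fix any gain matrix, circulant or not, and any regular graph of degree $\Delta\ge C/4$ on the heads. There is a symmetric doubly stochastic $\mathbf W$, supported exactly on the edges of this graph, for which every linear exchange of accuracy $1/(2C)$ with block length $b$ and $M$ channel uses satisfies*
$$Mb\ge c_3\sqrt{C/\log C}.$$
*This holds even with full-duplex heads and no power constraint.*

*Proof.* A graph without four-cycles has $O(C^{3/2})$ edges. Greedy removal therefore finds $K=\Omega(C^2)$ edge-disjoint four-cycles. For $\varsigma\in\{\pm1\}^K$, give every edge weight $1/\Delta$, and then add $\pm\varsigma_i/(2\Delta)$ alternately around cycle $i$. The result $\mathbf W_\varsigma$ is symmetric and doubly stochastic, with the required support. Let $(c_i,j_i)$ be an edge of cycle $i$ that receives $+\varsigma_i/(2\Delta)$.

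Consider exchanges with at most $T$ symbol slots per block. Let $p_i$ be the coefficient with which the first input coordinate of head $j_i$ enters the first output coordinate of head $c_i$. Setting the other input coordinates to zero shows that the $p_i$ are polynomials of degree at most $T+1$ in $v=C(T+1)^2$ coefficients of the exchange. Accuracy $1/(2C)$ for $\mathbf W_\varsigma$ forces $p_i-1/\Delta$ to have strict sign $\varsigma_i$.

Warren's theorem [17] states that $K\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(4eDK/v)^v$ strict sign patterns. Take $T=\lfloor c_3\sqrt{C/\log C}\rfloor$ with $c_3$ small. Then $v\le K$, and the bound is less than $2^K$. So some $\mathbf W_\varsigma$ needs more than $T$ slots per block. An exchange with $M$ channel uses has at most $Mb$ slots per block. ∎

For the unit-gain channels of Corollary 1, the graph in Proposition 1 can, with high probability, be the connectivity graph itself. At accuracy $1/(2C)$, the same channel and mixing matrix then cost $\Omega(\sqrt{C/\log C})$ uses coordinate by coordinate, and $\log^{O(1)}C$ uses in blocks of polynomial length.

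### C. Necessity of a Condition on the Gains

Circulant structure alone is not enough. Suppose that all gains equal one, so that $\delta=0$. Let $\mathbf W$ be a perfect matching between two halves of the network, and set the models of the first half to zero. The noise-free outputs of that half are a linear function of the $Md$ symbol sums transmitted by the second half. Accuracy $\varepsilon<1$ forces the map from the second half's models to these outputs to have rank $Cd/2$. Hence $M\ge C/2$ for every linear exchange, at every block length.

## VI. Conclusions

For long models on typical reciprocal circulant channels, the $C(C-1)$ channel uses of the CWFL exchange can be replaced by polylogarithmically many. The scheme is linear and half-duplex, and needs no channel variation. At SNR at least one, it stays within the power and noise levels of CWFL. The saving comes from coding across coordinates, and Proposition 1 shows that it cannot be obtained with short blocks.

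The results concern the exchange among the heads, and make no claim about the uplink phase or the convergence of training. They are asymptotic, and the exponent and block length in Theorem 1 are far too large for practical networks. Both constructions rely on the fact that modulated copies of a circulant matrix commute. Whether linear block codes can beat $\sqrt C$ on a fixed gain matrix with independent entries is left open.

## References

[1] A. Madhan-Sohini, D. Dominic, N. Shah and R. Prasad, "Over-the-air clustered wireless federated learning," arXiv:2211.03363, 2022.

[2] T. Sery, N. Shlezinger, K. Cohen and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Process.*, 2021.

[3] E. Ozfatura, S. Rini and D. Gündüz, "Decentralized SGD with over-the-air computation," arXiv:2003.04216, 2020.

[4] H. Xing, O. Simeone and S. Bi, "Decentralized federated learning via SGD over wireless D2D networks," *Proc. IEEE SPAWC*, 2020.

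[5] Z. Chen and Y. Malitsky, "Over-the-air computation with multiple receivers: A space-time approach," arXiv:2208.11751, 2022.

[6] B. Rankov and A. Wittneben, "Spectral efficient protocols for half-duplex fading relay channels," *IEEE J. Sel. Areas Commun.*, 2007.

[7] A. F. Dana and B. Hassibi, "On the power efficiency of sensory and ad hoc wireless networks," *IEEE Trans. Inf. Theory*, 2006.

[8] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[9] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, 2014.

[10] A. Özgür, O. Lévêque and D. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, 2007.

[11] I. Issa, S. L. Fong and A. S. Avestimehr, "Two-hop interference channels: Impact of linear schemes," arXiv:1309.0898, 2013.

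[12] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman, "Computing with a full memory: Catalytic space," *Proc. ACM STOC*, 2014.

[13] A. Potechin, "A note on amortized branching program complexity," *Proc. CCC*, 2017.

[14] J. Cook and I. Mertz, "Tree evaluation is in space $O(\log n\cdot\log\log n)$," *Proc. ACM STOC*, 2024.

[15] O. Goldreich, "On the Cook–Mertz tree evaluation procedure," *Electronic Colloquium on Computational Complexity*, 2024.

[16] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, "Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics," *Proc. ACM STOC*, 2019. Lemma numbering follows arXiv:1806.01838.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.
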